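# Minimax Risk for Solid, Quadratically Convex Sets: the Factor 5/4 by Hand

Claude

*Autonomous unpublished manuscript*

Suppose a sequence is observed in Gaussian white noise, loss is squared error, and the parameter set is a solid, quadratically convex subset of $l_2$. Then the minimax linear risk is at most $5/4$ times the minimax risk. For compact sets this is the main theorem of Donoho, Liu and MacGibbon, whose constant rests on machine computation of Fisher informations for several hundred priors.

We give a proof that can be checked by hand. It uses the Cauchy–Schwarz inequality, convexity, and twelve values of the exponential function. Compactness is not needed.

The main device is to test an estimator against a normal density narrower than that of the noise.

**Key Words and Phrases:** Bounded normal mean, Ibragimov–Hasminskii constant, covariance inequality, hardest rectangular subproblem, linear estimation.

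## 1. Introduction

Donoho, Liu and MacGibbon (1988, 1990), henceforth DLM, compared linear and nonlinear estimates of a Gaussian mean lying in a compact, convex, orthosymmetric, quadratically convex set. They found that restriction to linear estimates raises the minimax risk by at most 25%. Earlier, Pinsker (1980) had shown that for certain ellipsoids the restriction costs nothing asymptotically.

The argument of DLM has a geometric part and a numerical part. The geometric part reduces the question to a single bounded normal mean. There the worst ratio of linear to nonlinear minimax risk is a constant $\mu^*$, which Ibragimov and Hasminskii (1984) had shown to be finite. The numerical part is the inequality $\mu^*\le 5/4$. This is the delicate step, because computations put $\mu^*$ near $1.247$. DLM optimize a prior and bound a Fisher information at each of 656 grid points, and their Theorem 1 is conditional on the accuracy of that computation. Their unconditional constant is $2.22$.

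Later evaluations of the one-dimensional risk, such as those of Gourdin, Jaumard and MacGibbon (1994) and Montiel Olea and Zubova (2026), are also computational. Johnstone (2019) gives a textbook account. We know of no earlier proof of $\mu^*\le5/4$ that does without a machine.

This paper gives such a proof, and from it the full theorem. We add two Cauchy–Schwarz inequalities when the interval is short and three when it is long. The priors are explicit and every integral has a closed form. Some decimal arithmetic remains, on four ranges of the interval length, and all of it is in the Appendix. We also shorten the geometric part, which now requires no continuity or differentiability argument.

The principle behind the lower bound is classical. It is the covariance inequality, as used by Chapman and Robbins (1951), by Weinstein and Weiss (1988) for Bayes risks, and by Brown and Low (1996). Integrating the information inequality along an interval goes back to Hodges and Lehmann (1951); see also Brown and Low (1991). Closest in method are Low (2010), who applies chi-square bounds iteratively to the bounded normal mean, and Young (2026). Young takes the prior proportional to the norm of the test function, as we do, and his simplest bound amounts to $(\tau/(\tau+1))^2$ for the interval $[-\tau,\tau]$. Our contribution is a choice of test functions accurate enough to reach $5/4$. For $\tau\ge2$ they give $(\tau/(\tau+\frac12))^2$, and the constant appears as $1+(\frac12)^2$.

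The reduction through rectangular subproblems is the idea of DLM. We do not treat their further results on truncation estimates or on sets that are not quadratically convex.

## 2. The Problem

The data are
$$y_i=\theta_i+\sigma z_i,\qquad i=0,1,2,\dots,$$
with $z_i$ independent $N(0,1)$ and $\theta$ in a nonempty set $\Theta\subset l_2$. Write
$$R_N^*(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2 .$$
Let $R_L^*(\Theta)$ be the same infimum over linear estimates $\hat\theta_i=\sum_jc_{ij}y_j$, where $\sum_j c_{ij}^2<\infty$ for each $i$. Dividing $y$ and $\Theta$ by $\sigma$ divides both risks by $\sigma^2$, so we take $\sigma=1$.

For a nonnegative sequence $\tau\in l_2$, let $\Theta(\tau)=\{\theta:|\theta_i|\le\tau_i\text{ for all }i\}$. Call $\Theta$ *solid* if it contains $\Theta((|\theta_i|))$ whenever it contains $\theta$. Call it *quadratically convex* if $\{(\theta_i^2):\theta\in\Theta\}$ is convex.

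The sets considered by DLM are solid. They are convex and invariant under sign changes, so any one coordinate may be shrunk without leaving the set. The same then holds for finitely many coordinates and, as the sets are closed, for all of them.

## 3. The 1-dimensional Problem

Let $y\sim N(\theta,1)$ with $|\theta|\le\tau$, and let $\rho_N(\tau)$ be the minimax risk. The minimax linear risk is
$$\rho_L(\tau)=\min_c\,\{(1-c)^2\tau^2+c^2\}=\frac{\tau^2}{1+\tau^2}, \tag{3.1}$$
and $\mu^*=\sup_{\tau>0}\rho_L(\tau)/\rho_N(\tau)$.

**Theorem 1.** *For every $\tau\ge0$, some prior on $[-\tau,\tau]$ has Bayes risk at least $\frac45\rho_L(\tau)$. Consequently $\mu^*\le5/4$.*

**Proof.** Assume $\tau>0$ and put $S=\sqrt{\frac54(1+\tau^2)}$. Since $S^2-(\tau+\frac12)^2=\frac14(\tau-2)^2$, we have
$$\tau+\tfrac12\le S. \tag{3.2}$$
For a bounded odd estimator $\delta$, let $r(\theta)=\{E_\theta(\delta(y)-\theta)^2\}^{1/2}$. This is an even function. We shall find a positive measure $\Lambda$ on $[0,\tau]$, not depending on $\delta$, such that
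$$\tau\le\int r\,d\Lambda\qquad\text{and}\qquad W:=\Lambda[0,\tau]\le S. \tag{3.3}$$
This suffices. Draw $|\theta|$ from $\Lambda/W$ and attach a fair random sign. The posterior mean is bounded and odd. Taking it for $\delta$, we see that the Bayes risk is
$$\frac1W\int r^2\,d\Lambda\ \ge\ \Big(\frac1W\int r\,d\Lambda\Big)^2\ \ge\ \frac{\tau^2}{S^2}\ =\ \tfrac45\rho_L(\tau).$$

Let $\phi_\theta$ be the $N(\theta,1)$ density and put $\|g\|_\theta^2=\int g^2/\phi_\theta$. By Cauchy–Schwarz,
$$\Big|\int(\delta-\theta)\,g\Big|\le\|g\|_\theta\;r(\theta). \tag{3.4}$$
For $0\le\varepsilon<1$, let $h_m$ be the $N(m,1-\varepsilon)$ density. Completing the square gives
$$\int\frac{h_ah_b}{\phi_0}=\frac1{\sqrt{1-\varepsilon^2}}\exp\frac{2ab-\varepsilon(a^2+b^2)}{2(1-\varepsilon^2)},\qquad \int\frac{h_a\phi_b}{\phi_0}=e^{ab-\varepsilon b^2/2}. \tag{3.5}$$
After a translation, these formulas yield every norm below.

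*Short intervals: $\tau\le2$.* Apply (3.4) at $\theta=\tau$ with $g=h_m$, and at $\theta=0$ with $g=\frac12(h_m-h_{-m})$. As $\delta$ is odd, we get
$$\tau-\int\delta h_m\le C\,r(\tau),\qquad \int\delta h_m\le D\,r(0), \tag{3.6}$$
where
$$C^2=\frac{e^{(\tau-m)^2/(1+\varepsilon)}}{\sqrt{1-\varepsilon^2}},\qquad D^2=\frac{e^{m^2/(1+\varepsilon)}-e^{-m^2/(1-\varepsilon)}}{2\sqrt{1-\varepsilon^2}}. \tag{3.7}$$
Adding, $\tau\le Cr(\tau)+Dr(0)$. So let $\Lambda$ put mass $C$ at $\tau$ and mass $D$ at $0$, with the following parameters.

| Range of $\tau$ | $\varepsilon$ | $m$ |
|---|---|---|
| $(0,\ 1.2]$ | $1/2$ | $0$ |
| $(1.2,\ 1.85]$ | $3/10$ | $\tau-0.9$ |
| $(1.85,\ 2]$ | $1/3$ | $\tau-0.95$ |

The Appendix checks that these choices satisfy
$$C+D\le S, \tag{3.8}$$
which gives (3.3).

*Long intervals: $\tau\ge2$.* Take $\varepsilon=3/10$ and $m=\tau-0.9$ again, and put $u=\tau-1.6$, $v=\tau-2$. Let $\psi(\theta)=E_\theta\delta(y)$. Then $\psi(0)=0$. Since $\delta$ is bounded, we may differentiate under the integral:
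$$\psi'(\theta)=E_\theta[(\delta(y)-\theta)(y-\theta)]\le r(\theta).$$
Now write down the first inequality of (3.6), then (3.4) at $\theta=u$ with $g=\frac78h_m-\phi_v$, and then the integral of $\psi'\le r$:
$$\begin{aligned}
\tfrac78\tau-\tfrac78\int\delta h_m&\le\tfrac78C\,r(\tau),\\
\tfrac18u+\tfrac78\int\delta h_m-\psi(v)&\le K\,r(u),\qquad K=\|\tfrac78h_m-\phi_v\|_u,\\
\psi(v)&\le\int_0^v r(\theta)\,d\theta .
\end{aligned}$$
The left sides add up to $\tau-\frac15$. Neither $C$ nor $K$ depends on $\tau$, and the Appendix gives
$$\tfrac78C<1.224,\qquad K<1.026. \tag{3.9}$$
Hence the right sides add up to the integral of $r$ against a measure of mass less than $2.25+v=\tau+\frac14$. Let $\Lambda$ be this measure multiplied by $\tau/(\tau-\frac15)$. Then $\tau\le\int r\,d\Lambda$, and
$$W\le\frac{\tau(\tau+\frac14)}{\tau-\frac15}\le\tau+\tfrac12,$$
because $(\tau+\frac12)(\tau-\frac15)-\tau(\tau+\frac14)=(\tau-2)/20$. By (3.2), this proves (3.3). □

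**Remarks.**

1. Narrowing the test density is what brings the constant down to $5/4$. With $\varepsilon=0$ the method gives $4/3$ almost at once. For $\tau\ge\frac34$, take $m=\tau-\frac34$ to get $\tau\le e^{9/32}r(\tau)+\int_0^m r$. The mass is below $\tau+0.575$, and $(\tau+0.575)^2\le(1+0.575^2)(1+\tau^2)<\frac43(1+\tau^2)$. For $\tau\le\frac34$, take $m=0$; then $C^2=e^{\tau^2}\le\frac43(1+\tau^2)$.

2. Little is lost in (3.6) where it matters. At $\tau=1.6$, near the worst case, $\tau^2/(C+D)^2=0.576\ldots$. This agrees to three decimals with the bound that DLM found by numerical optimization.

## 4. Hyperrectangles

We pass to products in the usual way.

**Proposition 2.** *For every nonnegative $\tau\in l_2$,*
$$R_L^*(\Theta(\tau))=\sum_i\rho_L(\tau_i)\le\tfrac54R_N^*(\Theta(\tau)).$$
*The inequality also holds with $\mu^*$ in place of $5/4$.*

**Proof.** Using the minimizer of (3.1) in each coordinate gives maximum risk $\sum\rho_L(\tau_i)$. Conversely, let $\theta_j=\pm\tau_j$ with independent fair signs. For any linear estimate, $\hat\theta_i-\theta_i$ is the centered variable $c_{ii}y_i-\theta_i$ plus a variable independent of it. Its mean square is therefore at least $(1-c_{ii})^2\tau_i^2+c_{ii}^2\ge\rho_L(\tau_i)$. Summing proves the equality.

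Next, draw the $\theta_i$ independently from the priors of Theorem 1. The posterior mean of $\theta_i$ depends on $y_i$ alone. So every estimate has average risk at least the sum of the one-dimensional Bayes risks, which is at least $\frac45\sum\rho_L(\tau_i)$.

For the last assertion, use instead the classical minimax theorem: some prior on $[-\tau_i,\tau_i]$ has Bayes risk exactly $\rho_N(\tau_i)$ (see Johnstone, 2019, Proposition 4.19). By definition this is at least $\rho_L(\tau_i)/\mu^*$. □

The minimax theorem is the only outside result we use, and the bound $5/4$ does not depend on it.

## 5. Quadratically Convex Sets

We can now prove the theorem of DLM, including their identification of the linear risk.

**Theorem 3.** *Let $\Theta\subset l_2$ be nonempty, solid and quadratically convex. Then*
$$R_L^*(\Theta)=\sup\{R_L^*(\Theta(\tau)):\Theta(\tau)\subset\Theta\}, \tag{5.1}$$
*and*
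$$R_L^*(\Theta)\le\mu^*R_N^*(\Theta)\le\tfrac54R_N^*(\Theta). \tag{5.2}$$

**Proof.** Since $R_N^*(\Theta(\tau))\le R_N^*(\Theta)$ whenever $\Theta(\tau)\subset\Theta$, (5.2) follows from (5.1), Proposition 2 and Theorem 1.

Put $T=\{(\theta_i^2):\theta\in\Theta\}$, a convex subset of $l_1$, and $J(t)=\sum t_i/(1+t_i)$. By solidity and Proposition 2, the right side of (5.1) is $M=\sup_TJ$. Clearly $R_L^*(\Theta)\ge M$. It remains to find, when $M<\infty$, a linear estimate with risk at most $M$ throughout $\Theta$.

Fix $0<\eta<1$, choose $t\in T$ with $J(t)\ge M-\eta^2$, and set $b_i=1/(1+t_i)$. For any $s\in T$, the point $w=(1-\eta)t+\eta s$ lies in $T$, so
$$\sum_i\frac{s_i-t_i}{(1+t_i)(1+w_i)}=\frac{J(w)-J(t)}\eta\le\eta .$$
Since $(1-\eta)(1+t_i)\le1+w_i\le(1+t_i)(1+\eta s_i)$, it follows that
$$\sum_i\frac{b_i^2s_i}{1+\eta s_i}\le\eta+\frac1{1-\eta}\sum_ib_i^2t_i .$$
Add $\sum(1-b_i)^2$ to both sides and use $b_i^2t_i+(1-b_i)^2=t_i/(1+t_i)$. This gives
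$$\sum_i\Big[\frac{b_i^2s_i}{1+\eta s_i}+(1-b_i)^2\Big]\le\eta+\frac M{1-\eta}.$$
The numbers $b_i\in[0,1]$ depend on $\eta$ but not on $s$. By a diagonal argument, let $\eta\to0$ along a sequence for which each $b_i$ has a limit $\beta_i$. Fatou's lemma yields
$$\sum_i\big[\beta_i^2\theta_i^2+(1-\beta_i)^2\big]\le M\qquad\text{for all }\theta\in\Theta.$$
The left side is the risk of the linear estimate $\hat\theta_i=(1-\beta_i)y_i$. □

**Remark.** This is the variational argument of DLM, carried out at a near-maximizer of $J$. No maximizer has to exist, which is why compactness drops out.

## 6. Appendix

The following values, rounded to five decimals, are all that is needed. Each exponent is less than $1.3$ in absolute value, so the Taylor series supplies them quickly.

| $x$ | $e^x$ | $x$ | $e^x$ |
|---|---|---|---|
| $0.96$ | 2.61170 | $\frac34(0.95)^2$ | 1.96772 |
| $0.81/1.3$ | 1.86466 | $\frac34(0.9)^2$ | 1.83584 |
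| $0.4/1.3$ | 1.36028 | $\frac34(1.05)^2$ | 2.28616 |
| $-0.4/0.7$ | 0.56472 | $0.49/1.3$ | 1.45779 |
| $(0.95)^2/1.3$ | 2.00217 | $0.16$ | 1.17351 |
| $-(0.95)^2/0.7$ | 0.27547 | $-0.304$ | 0.73786 |

### Proof of (3.8)

Write $D^2=f(m^2)$, where
$$f(x)=\frac{e^{x/(1+\varepsilon)}-e^{-x/(1-\varepsilon)}}{2\sqrt{1-\varepsilon^2}} .$$
The function $f''$ is increasing and vanishes at $x_0=(1-\varepsilon^2)\log\frac{1+\varepsilon}{1-\varepsilon}$. So $f$ is concave to the left of $x_0$ and convex to the right. The series for the logarithm gives $2\varepsilon(1-\varepsilon^2)\le x_0\le2\varepsilon$. In particular $\frac12\le x_0\le\frac23$ for both $\varepsilon=3/10$ and $\varepsilon=1/3$.

*Range $(0,1.2]$.* Here $D=0$ and $C^2=\frac2{\sqrt3}e^{2\tau^2/3}$. As functions of $\tau^2$, $C^2$ is convex and $S^2$ is affine, so it suffices to compare them at the endpoints. At $\tau=0$ we have $C^2<1.16<1.25=S^2$. At $\tau=1.2$ we have $C^2<3.02<3.05=S^2$.

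*Range $(1.2,1.85]$.* Here $m\le0.95$ and
$$C^2=e^{0.81/1.3}/\sqrt{0.91}<A:=1.955. \tag{6.1}$$
We claim that
$$f(x)\le0.03+0.97x\qquad\text{for }0\le x\le(0.95)^2. \tag{6.2}$$
From the table, $f(0.4)<0.417$ and $0.97<f'(0.4)<0.972$. On $[0,x_0]$ the function lies below its tangent at $0.4$, and hence below $0.417+0.97(x-0.4)+0.001$. This is the line in (6.2). At $x=(0.95)^2$ we have $f(x)<0.9051$, while the line exceeds $0.9054$. Convexity covers the points between $x_0$ and $(0.95)^2$, proving (6.2).

Thus $D^2\le B:=0.03+0.97m^2$. The inequality $\sqrt A+\sqrt B\le S$ holds provided $Q=S^2-A-B$ satisfies $Q\ge0$ and $Q^2\ge4AB$. Put $t=\tau-1.7$, so that $t\ge-\frac12$ and $m=t+0.8$. Then
$$B=0.6508+1.552\,t+0.97\,t^2,\qquad Q=2.2567+2.698\,t+0.28\,t^2>0,$$
and, with exact coefficients in the first line,
$$\begin{aligned}
Q^2-4AB&=0.00343889+0.0405132\,t+(0.957556+1.51088\,t)\,t^2+0.0784\,t^4\\
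&\ge0.003-0.041\,|t|+0.2\,t^2 .
\end{aligned}$$
The last expression is positive, since $0.041^2<4(0.003)(0.2)$.

*Range $(1.85,2]$.* Here $0.9\le m\le1.05$ and
$$C^2=\tfrac3{\sqrt8}\,e^{\frac34(0.95)^2}<2.088<1.445^2 .$$
Also $f(x)=\frac3{4\sqrt2}(z-z^{-2})$ with $z=e^{3x/4}$, so
$$f(0.9^2)<0.817<0.905^2,\qquad f(1.05^2)<1.112<1.055^2 .$$
Between these two points $f(x)$ is convex and $(\sqrt x+0.005)^2$ is concave. Hence $D\le m+0.005$, and by (3.2),
$$C+D\le m+1.45=\tau+\tfrac12\le S.\qquad\square$$

### Proof of (3.9)

By (6.1), $(\frac78C)^2<1.497<1.224^2$. Measured from $u$, the centers of $h_m$ and $\phi_v$ are $0.7$ and $-0.4$. So (3.5), whose case $\varepsilon=0$ gives $\|\phi_b\|_0^2=e^{b^2}$, yields
$$K^2=\frac{49}{64}\,\frac{e^{0.49/1.3}}{\sqrt{0.91}}-\frac74\,e^{-0.304}+e^{0.16}<1.0524<1.026^2 .\qquad\square$$
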